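\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\G}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\begin{center}
{\LARGE\bf An inverse problem for the Dirichlet coefficients of infinite convolutions of exponential and Laplace densities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrule
\bigskip

\noindent{\bf Abstract.}
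The tail of an infinite convolution of exponential densities with distinct parameters has an expansion $\sum c_ne^{-a_nx}$. We prove that the coefficients $c_n$ alone determine the exponents $a_n$ up to a common factor, and we characterize the sequences $(c_n)$ that occur. For Laplace densities with distinct parameters we solve the same problem when the value of the density at the origin is also given. Both results come from a parametrization of the Laguerre--P\'olya functions with at least two zeros, which is applied to several examples.

\bigskip
\noindent\hrule

\section{Introduction}

Two classical laws have Dirichlet series with remarkably simple coefficients. For $x>0$, the tail of the square of a Kolmogorov variable (suitably scaled) and the density of the L\'evy area are
$$
\overline F(x)=2\sum_{n\ge1}(-1)^{n+1}e^{-\pi^2n^2x/2}
\qquad\text{and}\qquad
f(x)=\sum_{n\ge1}(-1)^{n+1}e^{-(2n-1)\pi x/2}.
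$$
Ferreiro-Castilla and Utzet \cite{FU} start from these examples and study such expansions for general infinite convolutions of exponential and Laplace densities. If the exponential laws have parameters $0<a_1<a_2<\cdots$ with $\sum1/a_n<\infty$, the tail of their convolution has the expansion $\sum c_ne^{-a_nx}$, where
\begin{equation}\label{coef}
c_n=\prod_{j\ne n}\Big(1-\frac{a_n}{a_j}\Big)^{-1}.
\end{equation}

We ask the opposite question. Suppose that the exponents are erased and only the coefficients are kept. Do the numbers $2,-2,2,\dots$ force $a_n$ to be proportional to $n^2$? Which other sequences could have been written in their place? This is an infinite nonlinear system in which every equation contains every unknown, and it has a complete answer. Put $w_n=(-1)^n(1-c_1-\dots-c_n)$. We show in Theorem \ref{exp} that (\ref{coef}) has a solution if and only if
\begin{equation}\label{cond}
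\text{(i)}\quad w_n>0\ \text{ for all } n\ge1,
\qquad\qquad
\text{(ii)}\quad\sum_{n\ge1}\frac1{\inf_{k\ge n}\log(2+w_k)}=\infty,
\end{equation}
and that the solution is unique up to scale. When (i) holds and (ii) fails, the coefficients belong to a convolution translated to the right. For Laplace densities the same two conditions appear, with the value of the density at zero in place of $1$, and the failure of (ii) detects a Gaussian component (Theorem \ref{lap}).

Both statements follow from two theorems on Laguerre--P\'olya functions $G$ with at least two zeros. To each interval between zeros we attach the integral of $1/G$ over a vertical line. Theorem \ref{main} says that these numbers are free parameters, apart from their signs, and that they determine $G$ up to an affine change of variable and the corresponding constant factor. Theorem \ref{gauss} decides from them whether $G$ contains a factor $e^{-\gamma z^2}$. No regularity of the zeros is assumed.

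The vertical integrals and their signs go back to Schoenberg \cite{Sch} and Hirschman and Widder \cite{HW}. For finite convolutions, Belton {\it et al.} \cite{BGKP} recover the parameters from moments or from Maclaurin coefficients. The polynomial case of Theorem \ref{main} is not new: it is contained in the classification of polynomial vector fields by Douady, Estrada and Sentenac \cite{DES} and Branner and Dias \cite{BD}. See Godin and Rousseau \cite{GR} for real polynomials, and Gendron and Tahar \cite{GT} for the number of complex solutions. In the transcendental case, the closest results we know concern Bank--Laine functions, for which every residue of $1/G$ is $\pm1$. Uniqueness for the two examples above can be extracted from the work of Langley \cite{Lan} (see also \cite{BER}), but that theory does not treat arbitrary residues.

Our method is modelled on the theorem of MacLane \cite{Mac} and Vinberg \cite{Vin}, presented in \cite{EY}, which prescribes the critical values of $G$ by means of the conformal map $\log G$. To prescribe residues we use instead the logarithm of a primitive of $1/G$. We prove that it is univalent and find its image.

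Among the examples, we identify the convolutions whose coefficients have constant modulus. We also show that a symmetric square-integrable Sturm--Liouville potential is determined, up to an additive constant, by its Dirichlet norming constants without any eigenvalue.

\section{Construction of the remainders}

We denote by $\HH$ the upper half-plane and write $z=x+iy$. A \emph{Pick function} is an analytic function on $\HH$ with non-negative imaginary part. The Laguerre--P\'olya class consists of the functions
\begin{equation}\label{LP}
G(z)=Cz^me^{-\gamma z^2+\beta z}\prod_j\Big(1-\frac z{x_j}\Big)e^{z/x_j},
\end{equation}
where $C\ne0$, $\beta$ and $x_j$ are real, $\gamma\ge0$ and $\sum x_j^{-2}<\infty$. Each of them is a locally uniform limit of real polynomials with real zeros (see \cite{EY}). The function
\begin{equation}\label{logder}
-\frac{G'(z)}{G(z)}=2\gamma z-\beta-\frac mz+\sum_j\Big(\frac1{x_j-z}-\frac1{x_j}\Big)
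\end{equation}
is Pick. Conversely, if $G$ is a real entire function with real zeros and $-G'/G$ is Pick, then Nevanlinna's representation gives (\ref{logder}), and hence (\ref{LP}).

Let $\G$ be the set of functions (\ref{LP}) with at least two zeros, counted with multiplicity. For $G\in\G$ write $G(z)=(z-\xi_1)(z-\xi_2)G_1(z)$. The modulus of a Laguerre--P\'olya function does not decrease along vertical lines away from $\R$, so
\begin{equation}\label{decay}
|G(z+it)|\ge(y+t)^2|G_1(z)|,\qquad y\ge0,\ t\ge0.
\end{equation}
In particular $1/G(x+iy)=O(y^{-2})$ as $|y|\to\infty$, locally uniformly in $x$.

The \emph{gaps} of $G$ are the intervals, bounded or not, into which its zeros divide $\R$. We label them $I_k$, $k\in K\subset\Z$, from left to right, so that $(-1)^kG>0$ on $I_k$ and the labels of two adjacent gaps differ by the multiplicity of the zero between them. The labelling is unique up to an even shift. Once it is fixed, we use the branch of $\log G$ on $\HH$ for which $\arg G=-k\pi$ on $I_k$.

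The next result is classical (see \cite{HW}).

\begin{proposition}\label{rem}
Let $G\in\G$ and $s\in I_k$. The function
$$
r_k(x)=\frac1{2\pi}\int_{\R}\frac{e^{-(s+it)x}}{G(s+it)}\,dt
$$
does not depend on $s\in I_k$, and $0\le(-1)^kr_k(x)\le C_se^{-sx}$ for $x\in\R$. If $I_k$ and $I_l$, $k<l$, are separated by the single zero $a$, then $r_l(x)-r_k(x)=\Res(e^{-zx}/G(z),a)$.
\end{proposition}

\begin{proof}
With $\xi$ running over the zeros of $G$,
$$
\frac{G(s)}{G(s+it)}=e^{-\gamma t^2-itG'(s)/G(s)}\prod_\xi\frac{e^{-it/(\xi-s)}}{1-it/(\xi-s)}.
$$
This is an integrable characteristic function, and its density is $G(s)e^{sx}r_k(x)$. The inequalities follow. The other assertions follow from (\ref{decay}) and the residue theorem.
\end{proof}

We call the numbers $w_k=(-1)^kr_k(0)\ge0$ the \emph{remainders} of $G$. With the notation of the proposition,
\begin{equation}\label{res}
(-1)^lw_l-(-1)^kw_k=\Res(1/G,a).
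\end{equation}
For $\lambda>0$ and $\mu\in\R$, the function $\lambda^{-1}G(\lambda z+\mu)$ has the same remainders as $G$.

\begin{remarks}\label{series}
\hspace{0pt}
\begin{enumerate}
\item If $G(0)=1$ and $0\in I_0$, then $r_0$ is the density with characteristic function $1/G(it)$, and $r_k$ is the remainder of its Dirichlet series. Similarly, let $g(z)=\prod(1-z/a_n)$ with $a_n$ as in (\ref{coef}), and let $G(z)=zg(z)$ and $I_0=(0,a_1)$. The tail $\overline F$ of the convolution satisfies $\int_\R e^{zx}\overline F(x)\,dx=1/G(z)$ for $0<\re z<a_1$. Hence $r_0=\overline F$ and
$$
r_n(x)=\overline F(x)-\sum_{j\le n}c_je^{-a_jx},\qquad c_j=-\frac1{G'(a_j)}.
$$
The series is therefore always an asymptotic expansion as $x\to\infty$. Since the $r_n$ alternate in sign, it converges to $\overline F(x)$ exactly when its terms tend to zero.
\item Convergence for all $x>0$ is asserted in \cite[Lemma 3.1]{FU} for $g$ of order in $(0,1)$, but the argument there gives it only along a subsequence of partial sums. If the zeros are $k^2$ and $k^2+e^{-k^3}$, $k\ge1$, then $|g'(k^2)|\le e^{-k^3+O(k^2)}$ by Rolle's theorem, and the terms are unbounded for every $x$. We never assume convergence.
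\end{enumerate}
\end{remarks}

\section{Fundamental lemmas}

Fix $G\in\G$ and define
$$
\Phi(z)=i\int_0^\infty\frac{dt}{G(z+it)},\qquad\Psi(z)=G(z)\Phi(z),\qquad z\in\HH.
$$
By (\ref{decay}), $\Phi$ is analytic on $\HH$ and across every gap, $\Phi'=-1/G$, and $\Phi(iy)\to0$ as $y\to\infty$. At a zero of $G$ it has a logarithmic or polar singularity, so there $\Phi\to\infty$ and $\Psi\to0$. Since $G$ is real,
\begin{equation}\label{bdry}
\im\Phi(x)=(-1)^k\pi w_k,\qquad\im\Psi(x)=\pi w_k|G(x)|,\qquad x\in I_k.
\end{equation}

\begin{lemma}\label{pick}
$\im\Psi>0$ on $\HH$.
\end{lemma}

\begin{proof}
Suppose first that $G$ is a polynomial of degree $n\ge2$. Near infinity, $\Phi$ is the primitive of $-1/G$ that vanishes there, so $\Psi(z)=z/(n-1)+c+O(1/z)$ with $c$ real. The harmonic function $\im\Psi(z)-y/(n-1)$ is continuous up to $\R$, is non-negative on $\R$ by (\ref{bdry}), and tends to zero at infinity. Hence it is non-negative.

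In general, approximate $G_1$ by real polynomials $P_n$ with real zeros, and put $G_n=(z-\xi_1)(z-\xi_2)P_n$. By (\ref{decay}),
$$
\Big|\frac{G_n(z)}{G_n(z+it)}\Big|\le\frac{|z-\xi_1|\,|z-\xi_2|}{(y+t)^2},
$$
and dominated convergence gives $\im\Psi\ge0$. The function $\Psi$ is not identically zero and tends to zero at $\xi_1$. So it is not constant, and the inequality is strict.
\end{proof}

We may thus define on $\HH$, with $0<\arg\Psi<\pi$,
\begin{equation}\label{defL}
L=\log\Psi-\log G,\qquad\text{so that}\qquad e^L=\Phi,\quad L'=-1/\Psi,\quad\im L'>0.
\end{equation}

To describe the image of $L$, call a family $w=(w_k)_{k\in K}$ of non-negative numbers \emph{admissible} if $K\subset\Z$ contains two elements at distance at least $2$, and $w_k>0$ except possibly when $k$ is the least or the greatest element of $K$. When $w_k>0$ put
$$
R_k=\{u+iv:\ k\pi<v<(k+1)\pi,\ e^u|\sin v|\ge\pi w_k\}.
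$$
This is a tongue that opens to the right, with tip at $\log(\pi w_k)+i(k+\frac12)\pi$. When $w_k=0$, put $R_k=\{v\le(k+1)\pi\}$ if $k=\min K$, and $R_k=\{v\ge k\pi\}$ if $k=\max K$. The sets $R_k$ are closed, disjoint and locally finite, and their boundaries $\Gamma_k$ are analytic curves. The set
$$
\Omega(w)=\C\setminus\bigcup_{k\in K}R_k
$$
is a simply connected domain, and translations to the left map it into itself.

\begin{lemma}\label{gaps}
If $G'$ vanishes in $I_k$, then $w_k>0$. Otherwise $I_k$ is a half-line, $w_k=0$, and
\begin{equation}\label{genus0}
G(z)=Cz^me^{\mp bz}\prod_j(1-z/x_j),\qquad b\ge0,\quad\sum_j1/|x_j|<\infty,
\end{equation}
with the upper sign for a left half-line and the lower sign for a right one. In particular, the remainders of $G$ are admissible. In all cases $L$ extends analytically across $I_k$ and maps it onto $\Gamma_k$.
\end{lemma}

\begin{proof}
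If $w_k=0$, the Pick function $\Psi$ is real on $I_k$, so $\Psi'\ge0$ there. But $\Psi'=G'\Phi-1$ equals $-1$ at a zero of $G'$. This proves the first claim.

Assume that $G'$ vanishes in $I_k$. By (\ref{logder}), $\log|G|$ is concave on $I_k$, so $G$ is bounded there. Thus $\int dx/|G|$ diverges at both ends of $I_k$, whether they are finite or not. By (\ref{bdry}), $\Phi$ maps $I_k$ onto the whole line $\im\Phi=(-1)^k\pi w_k$. Since $\im L=k\pi+\arg\Psi$ on $I_k$, we get $L(I_k)=\Gamma_k$.

If $G'$ does not vanish in $I_k$, this gap is unbounded by Rolle's theorem. Let it be a left half-line; the other case is analogous. After a translation all the zeros are positive. We have $G'/G<0$ on $I_k$, and letting $x\to-\infty$ in (\ref{logder}) gives $\gamma=0$ and $\beta+\sum1/x_j\le0$. This is (\ref{genus0}). It implies $|G(x+it)|\ge c(x^2+t^2)$ for $x\le0$, so $\Phi(x)\to0$ as $x\to-\infty$. Therefore $w_k=0$ and $\Phi(x)=-\int_{-\infty}^xdt/G(t)$ on $I_k$. Thus $\Psi<0$ on $I_k$, and $|\Phi|$ increases from $0$ to $\infty$. Hence $L(I_k)$ is the line $v=(k+1)\pi$.
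\end{proof}

\begin{lemma}\label{image}
If $w$ is the family of remainders of $G$, then $L$ maps $\HH$ conformally onto $\Omega(w)$.
\end{lemma}

\begin{proof}
For $z_1\ne z_2$, the quotient $(L(z_1)-L(z_2))/(z_1-z_2)$ is an average of $L'$ over a segment, so it has positive imaginary part. Thus $L$ is univalent.

The image meets no $\Gamma_k$. Indeed, if $L(z_0)=L(x)$ with $z_0\in\HH$ and $x\in I_k$, the continuity of $L^{-1}$ would give $x+i\varepsilon\to z_0$ as $\varepsilon\downarrow0$. Being connected, $L(\HH)$ lies in $\Omega(w)$ or in a single $R_k$. The second case is impossible, because the closure of $L(\HH)$ contains all the curves $\Gamma_k$.

Suppose that $L(\HH)\ne\Omega(w)$. Take a path in $\Omega(w)$ from a point of $L(\HH)$ to a point outside it, and stop it at its first point $\omega\notin L(\HH)$. Along the preimage of this path, $L\to\omega$. The preimage cannot accumulate in $\HH$. Neither can it accumulate at a point of a gap, where $L$ takes a value in $\partial\Omega(w)$, or at a zero of $G$, where $\re L\to+\infty$. So it tends to infinity.

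Choose $\omega^*$ in the interior of some $R_k$. The function $1/(L-\omega^*)$ is bounded. By Lindel\"of's theorem, a bounded analytic function on $\HH$ with a limit along a path to infinity has the same limit along the imaginary axis. Hence $L(iy)\to\omega$, which contradicts $\Phi(iy)\to0$.
\end{proof}

\section{Construction of the entire function}

\begin{theorem}\label{main}
Every admissible family $(w_k)_{k\in K}$ is the family of remainders of some $G\in\G$ whose gaps are labelled by $K$. The functions with this property are exactly $\lambda^{-1}G(\lambda z+\mu)$, with $\lambda>0$ and $\mu\in\R$.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $G$ and $\widetilde G$ have the same labelled remainders. By Lemma \ref{image}, $T=L^{-1}\circ\widetilde L$ is an automorphism of $\HH$. We have $\re\widetilde L(iy)\to-\infty$, while $\re L$ is bounded below on bounded subsets of $\HH$. So $T$ fixes infinity, and $T(z)=\lambda z+\mu$. Differentiating $\widetilde\Phi=\Phi\circ T$ gives $\widetilde G(z)=\lambda^{-1}G(\lambda z+\mu)$. By Lemma \ref{gaps}, $T$ also respects the labels.

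\emph{Existence.} Write $\Omega=\Omega(w)$. We proceed in four steps.

{\bf 1.} \emph{The conformal map.} Let $M$ map the unit disc conformally onto $\Omega$. By the reflection principle, $M^{-1}$ extends conformally across the curves $\Gamma_k$ and maps them onto disjoint open arcs $J_k$ of the circle. Let $E$ be the rest of the circle. At each point of $E$ we have $M\to\infty$, because a finite cluster value would lie on some $\Gamma_k$ and the point would be in $J_k$. The bounded function $1/(M-\omega^*)$, with $\omega^*$ interior to some $R_k$, cannot have zero boundary values on an arc. So $E$ contains no nondegenerate arc.

Let $k<l$ be consecutive in $K$. A vertical segment far to the right joins $\Gamma_k$ to $\Gamma_l$ in $\Omega$. It cuts off a channel, bounded by the segment and by one end of each curve. The preimage of the channel is bounded by a crosscut and an arc of the circle. This arc consists of an end of $J_k$, an end of $J_l$ and a connected part of $E$, which must be a single point. At that point $\re M\to+\infty$ while $\im M$ stays bounded. Different channels give different points. These points and the $J_k$ therefore form an open arc. Its complement is a closed arc contained in $E$, hence a point.

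Sending this last point to infinity, we obtain a conformal map $L:\HH\to\Omega$ with $L(z)\to\infty$ as $z\to\infty$. A closed discrete set $Z$ divides $\R$ into intervals $I_k$, $k\in K$, and $L$ extends conformally across $I_k$ with $L(I_k)=\Gamma_k$. The labels increase from left to right because $L$ preserves orientation. At the points of $Z$ we have $\re L\to+\infty$ with $\im L$ bounded.

{\bf 2.} \emph{The derivative is Pick.} For $t>0$, the function $\phi_t=L^{-1}(L-t)$ maps $\HH$ into itself. Its iterates $\phi_{nt}$ tend to infinity, since $\re L$ is bounded below on bounded sets. By Wolff's theorem (see \cite{Sha}), such a map satisfies $\im\phi_t(z)\ge\im z$. Differentiating at $t=0$ shows that $\Psi:=-1/L'$ is Pick. It is not constant, since $L$ is unbounded near $Z$. Thus $0<\arg\Psi<\pi$ and $\im L'>0$.

{\bf 3.} \emph{The entire function.} Define $G=\Psi e^{-L}$ on $\HH$, with $\arg G=\arg\Psi-\im L$. Then $(e^L)'=-1/G$. On $I_k$ the imaginary part of $e^L$ is the constant $(-1)^k\pi w_k$, so $G$ is real and non-zero there.

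We claim that $\arg G=-k\pi$ on $I_k$. If $w_k>0$, this is the only multiple of $\pi$ compatible with $k\pi<\im L<(k+1)\pi$ and $0\le\arg\Psi\le\pi$. If $w_k=0$ and $k=\min K$, then $\im L=(k+1)\pi$ and $L'>0$, so $\arg\Psi=\pi$. If $w_k=0$ and $k=\max K$, then $\im L=k\pi$ and $L'<0$, so $\arg\Psi=0$. The claim follows.

Let $a\in Z$ separate $I_k$ from $I_l$, $k<l$. The harmonic function $\arg G-(l-k)\arg(z-a)$ is bounded near $a$ and equals $-l\pi$ on both sides of $a$. It extends by reflection to a punctured disc, and the singularity is removable. So $G(z)/(z-a)^{l-k}$ is analytic and non-zero at $a$. Consequently $G$ extends to a real entire function with real zeros, whose labelled gaps are the $I_k$.

{\bf 4.} \emph{The class and the remainders.} For $t>0$ put $D(z)=\arg G(z+t)-\arg G(z)$. Since $\im L$ increases along horizontal lines, $D\le\pi$ on $\HH$. The boundary values of $D$ are non-positive outside a countable set, because $\arg G$ does not increase along $\R$. The extended maximum principle gives $D\le0$. Letting $t\downarrow0$, we find that $-G'/G$ is Pick. Hence $G\in\G$.

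The functions $e^L$ and $\Phi$ are both primitives of $-1/G$, so $e^{L(iy)}$ tends to the constant $e^L-\Phi$. If this constant were not zero, $L(iy)$ would have a finite limit, contrary to Step 1. Thus $e^L=\Phi$, and (\ref{bdry}) shows that the remainders of $G$ are the given numbers.
\end{proof}

\subsection{Existence of a Gaussian factor}

The constant $\gamma$ in (\ref{LP}) measures the growth of $L$ at infinity. Deciding whether it vanishes is a problem of angular derivative type (see \cite{Pom} for the general theory), which we solve here by a direct comparison. Put
$$
H_n=\inf\{\log(2+w_k):\ k\in K,\ |k|\ge n\},
$$
with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

\begin{theorem}\label{gauss}
A function $G\in\G$ has $\gamma>0$ if and only if all its remainders are positive and $\sum_{n\ge1}1/H_n<\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{gaps}, a vanishing remainder forces $\gamma=0$. So assume that all the $w_k$ are positive. We use the Herglotz representation: a positive harmonic function $U$ on $\HH$ is the sum of $\alpha y$, where $\alpha=\lim U(iy)/y$, and the Poisson integral of a positive measure. In particular $U$ dominates the Poisson integral of its boundary values. If $U$ is continuous up to $\R$ and $\alpha=0$, the two are equal.

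Suppose that $\gamma>0$, and let $\theta(x)=\im L(x+i)$. Then $\theta'(x)=\im L'(x+i)>0$, and
\begin{equation}\label{poisson}
\int_\R\frac{\theta'(x)}{1+x^2}\,dx\le\pi\im L'(2i)<\infty.
\end{equation}
By (\ref{logder}), the derivative of $-\arg G(x+i)$ is at least $2\gamma$. Since $\arg\Psi$ is bounded, $\theta$ maps $\R$ onto $\R$. For $k\in\Z$ define $t_k$ by $\theta(t_k)=(k+\frac12)\pi$. The integral of $\theta'$ between consecutive points $t_k$ is $\pi$, so (\ref{poisson}) gives $\sum_k(1+t_k^2)^{-1}<\infty$.

Harnack's inequality yields $|\Psi(x+i)|\ge\im\Psi(i)/(2+x^2)$. A canonical product of genus one is bounded by $e^{o(|z|^2)}$, so $\log|G(x+i)|\le-\gamma x^2+o(x^2)$. For $k\in K$, the point $L(t_k+i)$ is in $\Omega(w)$, at the height of the tip of $R_k$, and so it lies to the left of that tip. Therefore
$$
\log(\pi w_k)>\re L(t_k+i)\ge\gamma t_k^2-o(t_k^2).
$$
It follows that $H_n\ge\frac\gamma2\min(t_n^2,t_{-n}^2)$ for large $n$, and $\sum1/H_n<\infty$.

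Conversely, suppose that $\sum1/H_n<\infty$ and $\gamma=0$. Changing the sign of $G$ if necessary, we can shift the labels so that $0\in K$; this does not affect the convergence of the series. Let $\omega_0$ be the tip of $R_0$. Since $L-\omega_0$ omits $[0,\infty)$, it has a square root
$$
\sigma=\xi+i\eta=\sqrt{L-\omega_0},\qquad\eta>0\ \text{ on }\HH.
$$
The harmonic function $\eta$ is continuous up to $\R$, and it vanishes at the zeros of $G$. From (\ref{logder}) with $\gamma=0$ we get $\log G(iy)=o(y^2)$. Also $\log\Psi(iy)=O(\log y)$, as for every non-zero Pick function. Hence $\eta(iy)=o(y)$, and $\eta$ is the Poisson integral of its boundary values.

On $I_k$ we have $L\in\Gamma_k$, which gives
\begin{equation}\label{xieta}
\xi^2-\eta^2\ge\log(w_k/w_0),\qquad2|\xi|\eta\le(|k|+\tfrac12)\pi.
\end{equation}
Since $H_n\to\infty$, there is $N\ge1$ such that $\log(w_k/w_0)\ge H_{|k|}/2$ whenever $k\in K$ and $|k|\ge N$. On the finitely many gaps with $|k|<N$, (\ref{xieta}) shows that $\eta$ is bounded by a constant $B$. On the others,
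\begin{equation}\label{far}
|\xi|\ge\eta,\qquad2\xi^2\ge H_{|k|},\qquad\eta\le\pi|k|/|\xi|.
\end{equation}

Let $P$ be the Poisson integral on $\HH$ of the function
$$
p(t)=\frac{\#\{n\ge1:\ H_n\le2t^2\}}{|t|}.
$$
We have $\int_\R p(t)\,t^{-2}dt=2\sum1/H_n<\infty$. So $P$ is finite, and $P(i\tau)=o(\tau)$ as $\tau\to\infty$. Under (\ref{far}), $p\ge|k|/(2|\xi|)$ on the interval between $\xi$ and $2\xi$, and this interval is seen from $\sigma$ under an angle of at least $\pi/4$. Hence
$$
P(\sigma)\ge\frac{|k|}{8|\xi|}\ge\frac\eta{8\pi}.
$$
The boundary values of the positive harmonic function $B+8\pi P\circ\sigma$ are thus at least those of $\eta$ on every gap. Therefore $\eta\le B+8\pi P\circ\sigma$ throughout $\HH$.

For every $\tau>0$, the point $\omega_0-\tau^2$ lies in $\Omega(w)$, so $\sigma$ takes the value $i\tau$ by Lemma \ref{image}. We obtain $\tau\le B+8\pi P(i\tau)=o(\tau)$, a contradiction.
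\end{proof}

\subsection{Coefficients of exponential and Laplace convolutions}

\begin{theorem}\label{exp}
Let $(c_n)_{n\ge1}$ be real numbers and $w_n=(-1)^n(1-c_1-\dots-c_n)$. There is a sequence $0<a_1<a_2<\cdots$ with $\sum1/a_n<\infty$ that satisfies (\ref{coef}) if and only if both conditions in (\ref{cond}) hold. This sequence is unique up to a positive factor.

If (i) holds and (ii) fails, then $(c_n)$ is the sequence of coefficients of the tail of $b+X$, where $b>0$ and the law of $X$ is an infinite convolution of exponential densities with distinct parameters. The law of $b+X$ is unique up to scale.
\end{theorem}

\begin{proof}
Consider the functions
\begin{equation}\label{family}
G(z)=ze^{-bz}\prod_{n\ge1}\Big(1-\frac z{a_n}\Big),\qquad b\ge0,\quad0<a_1<a_2<\cdots,\quad\sum1/a_n<\infty.
\end{equation}
As in Remarks \ref{series}, the numbers $-1/G'(a_n)$ are the coefficients of the tail of $b+X$. Take $I_{-1}=(-\infty,0)$. Since $G'/G<0$ there, Lemma \ref{gaps} gives $w_{-1}=0$. By (\ref{res}), the coefficients equal $c_n$ if and only if the remainders of $G$ are
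\begin{equation}\label{data}
0,\ 1,\ w_1,\ w_2,\ \dots\qquad\text{for }k=-1,0,1,2,\dots
\end{equation}
So (i) is necessary.

If (i) holds, Theorem \ref{main} provides $G\in\G$ with the remainders (\ref{data}), and its zeros are simple. Translate its first zero to the origin. By (\ref{genus0}) and (\ref{res}), $G$ has the form (\ref{family}). It is unique up to the change $\lambda^{-1}G(\lambda z)$, which rescales the law.

It remains to decide when $b=0$. We use the substitution that links exponential and Laplace convolutions in \cite{FU}. Let $\widehat G(z)=G(z^2)/z$. This is an odd function in $\G$ with $\gamma=b$. The residues of $1/\widehat G$ are $1$ at the origin and $-c_n/2$ at $\pm\sqrt{a_n}$. Take $\widehat I_0=(0,\sqrt{a_1})$. Oddness gives $\widehat w_{-1-n}=\widehat w_n$, and (\ref{res}) then gives $\widehat w_0=1/2$ and $\widehat w_n=w_n/2$. By Theorem \ref{gauss}, $b>0$ if and only if the series in (ii) converges.
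\end{proof}

Now let $0<a_1<a_2<\cdots$ with $\sum a_n^{-2}<\infty$, and let $g(z)=\prod(1-z^2/a_n^2)$. The convolution of the Laplace densities $\frac12a_ne^{-a_n|x|}$ has a density $f$ with the expansion $\sum d_ne^{-a_n|x|}$, where $d_n=-1/g'(a_n)$.

\begin{theorem}\label{lap}
Let $p>0$, let $(d_n)_{n\ge1}$ be real numbers, and put $w_n=(-1)^n(p-d_1-\dots-d_n)$. There is an infinite convolution of Laplace densities with distinct parameters, with coefficients $d_n$ and with $f(0)=p$, if and only if both conditions in (\ref{cond}) hold. It is then unique.

If (i) holds and (ii) fails, the data belong to exactly one such law convolved with a nondegenerate centered normal law.
\end{theorem}

\begin{proof}
Consider $G(z)=e^{-\gamma z^2}g(z)$ with $\gamma\ge0$, and take $I_0=(-a_1,a_1)$. By (\ref{res}) and symmetry, its density has the required data if and only if its remainders are $w_0=p$ and $w_{-n}=w_n$, $n\ge1$. All the gaps are bounded, so (i) is necessary.

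If (i) holds, let $G\in\G$ have these remainders, and translate it so that $I_0$ is centered at the origin. The function $G(-z)$ has the same labelled remainders. Hence $G(-z)=\lambda^{-1}G(\lambda z+\mu)$, where $z\mapsto\lambda z+\mu$ preserves $I_0$. So $\lambda=1$, $\mu=0$, and $G$ is even. Exactly one of the functions $\lambda^{-1}G(\lambda z)$ equals $1$ at the origin, and it has the form $e^{-\gamma z^2}g(z)$. Theorem \ref{gauss} decides whether $\gamma>0$.
\end{proof}

\begin{remarks}\label{after}
\hspace{0pt}
\begin{enumerate}
\item Under (i), we have $|c_n|=w_{n-1}+w_n$ with $w_0=1$. So (ii) is automatic when $|c_n|=O(e^{Cn\log n})$.
\item The same proof applies to convolutions of $N\ge2$ exponential densities. The conditions are $w_1,\dots,w_{N-1}>0$ and $w_N=0$. Both forms of (\ref{genus0}) then hold, so $G$ is a polynomial.
\item If parameters are repeated, the expansion of the tail is $\sum P_n(x)e^{-a_nx}$ with polynomials $P_n$. By (\ref{res}) and Theorem \ref{main}, the degrees and the constant terms of the $P_n$ determine the law up to scale.
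\item Uniqueness does not extend to the quotients $h(it)/g(it)$ of \cite{FU}. A mixture of exponential laws is such a quotient, with interlacing zeros, and its positive coefficients can be chosen independently of its exponents.
\end{enumerate}
\end{remarks}

\subsection{Finite approximation and growth of the exponents}

Let $(c_n)$ satisfy (\ref{cond}), and let $G(z)=zg(z)$ be the corresponding function (\ref{family}), with $b=0$. Then $L$ maps $(-\infty,0)$ increasingly onto $\R$. By reflection, it maps $\C\setminus[0,\infty)$ conformally onto the domain $\Omega^*$ obtained by removing from $\C$ the tongues $R_n$, $n\ge0$, and their mirror images.

We use Carath\'eodory's kernel theorem (see \cite{Pom}). It says that conformal maps, normalized by a fixed value and a positive derivative at one point, converge locally uniformly when their images converge to a kernel other than $\C$. The first consequence is that the exponents can be obtained from finite systems of equations.

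\begin{proposition}
For $N\ge2$, let $a_1^{(N)}<\dots<a_N^{(N)}$ be the parameters of the finite convolution with coefficients $c_1,\dots,c_{N-1}$ and $1-c_1-\dots-c_{N-1}$. Then $a_n^{(N)}/a_1^{(N)}\to a_n/a_1$ as $N\to\infty$, for every $n$.
\end{proposition}

\begin{proof}
The corresponding polynomial $G_N$ exists by Remarks \ref{after}. Its reflected domain is $\Omega^*\cap\{|v|<N\pi\}$, which increases to $\Omega^*$. Choose the scale so that $L_N(-1)=L(-1)$. Then $L_N\to L$, and hence $G_N=-e^{-L_N}/L_N'\to G$, on $\C\setminus[0,\infty)$. Since $|G_N(z)|\le|G_N(-R)|$ for $|z|\le R$, Vitali's theorem gives locally uniform convergence on $\C$. The zeros converge by Hurwitz's theorem.
\end{proof}

The second consequence is that the order of $g$ can be read from the coefficients when the remainders grow or decay geometrically.

\begin{proposition}\label{growth}
Assume (i) and $w_n^{1/n}\to q\in(0,\infty)$. Define $\rho\in(0,1)$ by $\log q=-\pi\cot\pi\rho$. Then (ii) holds, $(a_n)$ is regularly varying with index $1/\rho$, and $g$ has order $\rho$. Moreover, $\sum c_ne^{-a_nx}$ converges absolutely to $\overline F(x)$ for every $x>0$.
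\end{proposition}

\begin{proof}
Condition (ii) holds because $\log(2+w_n)=O(n)$. The tongue $R_n$ lies to the right of its tip, in a strip of width $\pi$, and its tip is $n\pi(i-\cot\pi\rho)+o(n)$. So as $t\to\infty$, the domains $\Omega^*/t$ converge in the kernel sense to the sector $\{u<-|v|\cot\pi\rho\}$. Put $\ell(r)=-L(-r)$, which tends to $+\infty$. The kernel theorem, with base point $-1$, gives
$$
\frac{L(rz)}{\ell(r)}\longrightarrow-(-z)^\rho\qquad(r\to\infty),
$$
locally uniformly on $\C\setminus[0,\infty)$. Thus $\ell$ is regularly varying with index $\rho$, and $rL'(-r)/\ell(r)\to\rho$. It follows that $\log|\Psi(-r)|=O(\log r)$, and (\ref{defL}) gives $\log g(-r)\sim\ell(r)$. In particular $g$ has order $\rho$.

The derivative of $\log g(-r)$ is $\sum_n(a_n+r)^{-1}$. By the monotone density theorem it is regularly varying with index $\rho-1$. By Karamata's Tauberian theorem for Stieltjes transforms, $\#\{n:a_n\le r\}$ is then regularly varying with index $\rho$ (see \cite[Section 1.7]{BGT} for both results). Inverting gives the assertion on $(a_n)$. Finally, $\log^+|c_n|=O(n)=o(a_n)$, and Remarks \ref{series} give the last claim.
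\end{proof}

\section{Examples}

\subsection{The L\'evy area}

Take $d_n=(-1)^{n+1}$ in Theorem \ref{lap}. The remainders are alternately $p$ and $1-p$, so there is exactly one solution for each $p\in(0,1)$, and none for other $p$. With $\alpha=\pi(1-p)$ and $\lambda=\tan(\alpha/2)$, it is
$$
g(z)=\frac{\cos\lambda z-\cos\alpha}{1-\cos\alpha},\qquad
f(x)=\frac{\sinh(p\pi x/\lambda)}{\sinh(\pi x/\lambda)}.
$$
Indeed, $|g'|=1$ at the zeros of $g$, and summing the two geometric series gives $f$. The L\'evy area is the case $p=1/2$. This shows that the value $f(0)$ cannot be omitted from the data.

\subsection{Coefficients of constant modulus and Bessel hitting times}

Suppose that $|c_n|$ is constant in Theorem \ref{exp}. By (i), $c_n=(-1)^{n+1}/\nu$ for some $\nu\in(0,1)$. Let $T_\nu$ and $T_{-\nu}$ be the hitting times of $1$ by independent Bessel processes of indices $\nu$ and $-\nu$, started at $0$, the second one reflected there. By Kent's formula \cite{Kent}, their sum has characteristic function $1/g(it)$, where
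$$
g(z)=\frac{\pi\nu}{\sin\pi\nu}\,J_\nu(\sqrt{2z})\,J_{-\nu}(\sqrt{2z}).
$$
The Wronskian identity $J_\nu'(x)J_{-\nu}(x)-J_\nu(x)J_{-\nu}'(x)=2\sin(\pi\nu)/(\pi x)$ gives
$$
\frac1{zg(z)}=\frac1\nu\,\frac d{dz}\log\frac{J_\nu(\sqrt{2z})}{J_{-\nu}(\sqrt{2z})},
$$
so all the coefficients have modulus $1/\nu$. Hence the infinite convolutions of exponential densities with distinct parameters and coefficients of constant modulus are exactly the laws of $T_\nu+T_{-\nu}$, $0<\nu<1$, up to scale. For $\nu=1/2$ we find the square of the Kolmogorov law: the coefficients $2,-2,2,\dots$ do force $a_n=a_1n^2$.

\subsection{Prescribed coefficients}

For every $q>0$, the sequence $c_n=(1+q)(-q)^{n-1}$ has $w_n=q^n$. It therefore belongs to a convolution, unique up to scale, and Proposition \ref{growth} gives the size of the exponents. For instance, $a_n=n^{4+o(1)}$ when $q=e^{-\pi}$, and $a_n=n^{4/3+o(1)}$ when $q=e^\pi$.

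To see the threshold in (ii), let $\tau>0$, $w_n=\exp(n\log^\tau(n+1))$ and $c_n=(-1)^{n+1}(w_{n-1}+w_n)$. The law given by Theorem \ref{exp} has support $[0,\infty)$ when $\tau\le1$. When $\tau>1$, its support is $[b,\infty)$ with $b>0$.

\subsection{Symmetric Sturm--Liouville operators}

Let $V\in L^2(0,1)$ be real, with $V(1-x)=V(x)$. Denote by $E_1<E_2<\cdots$ the Dirichlet eigenvalues of $-d^2/dx^2+V$, and by $\varphi_n$ the normalized eigenfunctions. Borg's theorem says that the eigenvalues determine $V$ among symmetric potentials. The complementary half of the spectral data does almost as well.

\begin{proposition}
If two real symmetric potentials in $L^2(0,1)$ have the same sequence $|\varphi_n'(0)|$, $n\ge1$, then they differ by a constant.
\end{proposition}

\begin{proof}
Let $y(x,z)$ solve $-y''+Vy=zy$ with $y(0)=0$ and $y'(0)=1$, and put $G(z)=y(1,z)$. We use the following facts from \cite{PT}. The function $G$ has order $1/2$, has the simple zeros $E_n\sim\pi^2n^2$, and is positive on $I_0=(-\infty,E_1)$. Moreover,
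$$
\int_0^1y(x,E_n)^2\,dx=G'(E_n)\,y'(1,E_n).
$$
Symmetry gives $|y'(1,E_n)|=1$, so $\varphi_n'(0)^2=1/|G'(E_n)|=w_{n-1}+w_n$ by (\ref{res}). Also $w_0=0$ by Lemma \ref{gaps}. The data therefore determine all the remainders of $G$. By Theorem \ref{main}, the two spectra are related by $E_n=\lambda\widetilde E_n+\mu$. Their asymptotics give $\lambda=1$, and Borg's theorem gives $V=\widetilde V+\mu$.
\end{proof}

\end{document}
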